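# Optimal Sampling for Arbitrary-Height Range Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract –** We consider splitting $n$ ordered values into ranges of prescribed relative sizes, within a relative error tolerance, after reading only $t$ of them. Vasudevan and Vojnović bounded the error probability of cutting a random sample in the prescribed proportions, and found that it is governed by the smallest range. We show that their error exponent can be strictly improved for every unbalanced partitioning, and we determine the best exponent achievable by any algorithm.

We also give a formula for the necessary and sufficient sample size. It is exact to first order as the tolerances and the error probability tend to zero, uniformly in the data size and in the number and sizes of the ranges. When only overloading matters, we determine the sample size up to a constant factor, and the dependence on the smallest range disappears.

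## 1. INTRODUCTION

Parallel sorting and map-reduce computations often begin by assigning a range of values to each machine. The boundaries are usually estimated from a sample, since finding them exactly requires reading all the data. When the machines differ, the ranges must hold unequal fractions $p_1,\dots,p_k$ of the data, called heights.

We consider two problems: **(P1)** keeping every range within a relative tolerance of its height, and **(P2)** keeping every range below a capacity. For each we ask:

> **(Q)** What is the least number of reads with which any algorithm succeeds with probability $1-\delta$?

Vasudevan and Vojnović [14] studied (P1) for the *proportional rule*, which gives range $i$ a fraction $p_i$ of a sample drawn with replacement. For tolerance $\epsilon$ and $\pi=\min_i p_i$, their main theorem states that

$$p_e\le kn^2e^{-tE_0},\qquad E_0=D(\pi\|\pi(1+\epsilon)),\tag{1}$$

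and that $E_0$ is the exact error exponent of this rule. Here $D$ is the binary Kullback–Leibler divergence. For small $\epsilon$, the resulting sample size is approximately

$$\frac{2(1-\pi)}{\pi\epsilon^2}\log\frac{kn^2}{\delta}.\tag{2}$$

**The need for non-proportional quotas.** Under the proportional rule, the likeliest error is an overflow of a smallest range, while the large ranges have tolerance to spare. Moving some of the sample from small ranges to large ones puts this tolerance to use. We show that a suitable choice of these shares is asymptotically optimal among all algorithms.

**Summary of our Results.**

- We find the optimal error exponent (Theorem 3.1). It exceeds $E_0$ unless all heights are equal, and for $\epsilon\ge1$ the ratio is unbounded. The lower bound already holds for values of $O(\log n)$ bits.

- We find the optimal sample size for (P1), including its leading constant (Theorem 3.2). With $p_{(j)}$ the $j$-th smallest height, (2) is replaced by
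$$t^*\sim\Big(\frac1n+\frac{\epsilon^2}{2\Lambda}\Big)^{-1},\qquad \Lambda=\max_j\frac{1-p_{(j)}}{p_{(j)}}\log\frac j\delta,$$
as $\epsilon,\delta\to0$. The theorem also allows different tolerances for underflow and overflow.

- We find the optimal sample size for (P2) up to a constant factor (Theorem 4.1). For capacities $(1+\epsilon)p_i$ with $\epsilon\le1$, it is $O(k\epsilon^{-2}\log(k/\delta))$ however small $\pi$ is, and it can be independent of $k$.

**Outline of the Paper.** Section 2 reviews earlier work. Sections 3 and 4 treat (P1) and (P2). Section 5 evaluates the exponents on an example, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2. RELATED WORK

Choosing separators from a sample goes back at least to sample sort [4], whose load balance was analyzed by Blelloch et al. [1]. Chaudhuri, Motwani and Narasayya [2] studied the two-sided criterion for equal heights. The work closest to ours is its extension to arbitrary heights in [14]. Vojnović, Xu and Zhou [16] developed the approach for data spread over many machines.

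It is already known that the term $\log n$ in (2) can be removed. Results on relative approximations [10, 6] give a sufficient sample size of $O(\frac1{\pi\epsilon^2}\log\frac1{\pi\delta})$ for $\epsilon<1$. For equal heights and constant tolerance, Yang, Harsh and Solomonik [17] proved that one round of sampling requires $\Omega(k\log k)$ samples in a comparison-based distributed model. Their multi-round algorithm uses fewer samples, but it computes ranks in the whole dataset. We know of no earlier determination, for arbitrary heights, of the optimal exponent, the leading constant, or the optimal order under capacities.

Our tools are classical. They include the exchangeability of sample gaps [13, 4], their negative dependence [8], changes of measure [3], and the Bernoulli representation of the hypergeometric law [15, 5]. The reduction in Lemma 3.2 is an application of the Ramsey method of [18, 12]. Related invariance and minimax questions for finite-population quantiles were studied by Malinovsky and Rinott [11]. Dividing spare capacity in proportion to square roots of loads is familiar from Kleinrock's work on communication networks [9].

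## 3. RANGE PARTITIONING

The input is an array of $n$ distinct positive integers. Our algorithms only compare values, so they apply to any ordered domain. We are given a distribution $P=(p_1,\dots,p_k)$ with $k\ge2$ and all $p_i>0$. Logarithms are natural.

An algorithm reads at most $t\le n$ entries, possibly adaptively and at random. It returns separators $-\infty=s_0\le s_1\le\dots\le s_k=\infty$, which need not be data values. Let $q_i$ be the fraction of the data in bin $i$, the interval $(s_{i-1},s_i]$.

**DEFINITION 3.1.** *A partition is an $(\alpha,\beta)$-approximation if $(1-\alpha)p_i\le q_i\le(1+\beta)p_i$ for all $i$. It is an $\epsilon$-approximation if this holds with $\alpha=\beta=\epsilon$.*

For a given requirement on the partition, $p_e^*(t)$ is the infimum over algorithms of the worst-case error probability. We write $t^*$ for the least $t$ with $p_e^*(t)\le\delta$.

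**Rank rules and quota rules.** Draw $t$ values uniformly without replacement and sort them as $y_1<\dots<y_t$. The unsampled values form $t+1$ possibly empty *gaps*. The sorted data thus consist of $2t+1$ blocks, alternately a gap and a sampled value.

A *rank rule* assigns to each bin a predetermined, possibly empty, run of consecutive blocks. If bin $i$ receives $m_i$ sampled values and $g_i$ gaps, then

$$\sum_i m_i=t,\qquad \sum_i g_i=t+1,\qquad |m_i-g_i|\le1.$$

For a distribution $A=(a_1,\dots,a_k)$, the *quota rule* $A$ is the rank rule with separators

$$s_i=y_{\lceil(t+1)(a_1+\dots+a_i)\rceil},\qquad\text{where } y_0=-\infty,\ y_{t+1}=\infty.$$

It satisfies $|m_i-ta_i|<2$, and bin $i$ is empty if $a_i=0$.

For $q\in[0,1]$, let $H(q)$ count the sampled values among the $\lfloor nq\rfloor$ smallest data values. It is hypergeometric, with mean in $[tq-1,tq]$.

**LEMMA 3.1.** *For every rank rule and every $q\in[0,1]$,*

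$$\Pr(H(q)\le m_i-2)\le\Pr(q_i>q)\le\Pr(H(q)\le m_i),$$
$$\Pr(H(q)\ge m_i+1)\le\Pr(q_i<q)\le\Pr(H(q)\ge m_i-1).$$

**LEMMA 3.2.** *Suppose the requirement is that $q_i\in[l_i,u_i]$ for all $i$. Then $p_e^*(t)$ is attained by a rank rule. Every rank rule with error probability at most $\delta\le1/2$ satisfies*

$$\sum_i\Pr(q_i\notin[l_i,u_i])\le4\delta.\tag{3}$$

**The error exponent.** For $\epsilon$-approximation, put $l_i=(1-\epsilon)p_i$ and $u_i=(1+\epsilon)p_i$, and define

$$I_i(a)=\inf\{D(a\|q):q\in(0,1)\setminus[l_i,u_i]\}.$$

We make one exception: if $\epsilon\ge1$, an empty bin is acceptable and we set $I_i(0)=\infty$. For all other $a\in[l_i,u_i]$, we have $I_i(a)=\min\{D(a\|l_i),D(a\|u_i)\}$, with the first term omitted if $\epsilon\ge1$. Outside this interval, $I_i(a)=0$. Let

$$E^*=\max_A\min_i I_i(a_i),\tag{4}$$

where $A$ ranges over distributions. The maximum exists by upper semicontinuity and is finite.

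**THEOREM 3.1.** *Fix $P$ and $\epsilon>0$ with $(1+\epsilon)\max_ip_i<1$.*

*(i) A quota rule attaining (4) has $p_e\le Ce^{-tE^*}$ for all $n\ge t$, where $C$ depends only on $P$ and $\epsilon$.*

*(ii) If $t\to\infty$ and $t/n\to0$, then $\frac1t\log p_e^*(t)\to-E^*$. This remains true if the values are known to lie in $\{1,\dots,U\}$, provided that $U/n\to\infty$.*

*(iii) We have $E^*\ge E_0$, with equality if and only if $P$ is uniform.*

PROOF. We begin with (iii). The function $p\mapsto D(p\|(1+\epsilon)p)$ is convex, zero at $0$ and positive elsewhere, so it is strictly increasing. The same holds for $D(p\|(1-\epsilon)p)$ when $\epsilon<1$. For $0<x<\pi$,

$$\frac{d}{dx}D(\pi\|\pi\pm x)=\frac{x}{(\pi\pm x)(1-\pi\mp x)}.$$

Hence $D(\pi\|\pi+x)\le D(\pi\|\pi-x)$, strictly if $\pi<1/2$. It follows that $A=P$ gives the value $E_0$ in (4).

If $P$ is not uniform, then $\pi<1/2$, and the only terms equal to $E_0$ are $D(p_i\|u_i)$ for the smallest bins. Lower their quotas slightly and give the difference to a larger bin. All terms then exceed $E_0$. If $P$ is uniform, every $A$ has some $a_i\ge\pi$, and for this bin $I_i(a_i)\le E_0$.

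(i) Since $E^*>0$, every positive $a_i$ lies in $(l_i,u_i)$. A zero quota occurs only if $\epsilon\ge1$, and then it causes no error. For $\bar q=\lfloor nq\rfloor/n$, Hoeffding's inequality for sampling without replacement [7] gives

$$\Pr(H(q)\le tb)\le e^{-tD(b\|\bar q)}\qquad\text{for } b\le\bar q,$$

and the same bound on $\Pr(H(q)\ge tb)$ for $b\ge\bar q$. Apply this to the upper bounds in Lemma 3.1, with $q=u_i$ and, if $\epsilon<1$, with $q=l_i$. In both cases $b=a_i+O(1/t)$ and $\bar q=q+O(1/t)$. As $D$ is smooth on $(0,1)^2$, each of the at most $2k$ error events has probability $O(e^{-tE^*})$.

(ii) In view of (i), it suffices to rule out a sequence of algorithms with error probability at most $e^{-t(E^*+3\gamma)}$ for some $\gamma>0$. We may assume that each reads exactly $t$ distinct entries.

Fix an integer $M$, and call $\{n(y-1)+1,\dots,ny\}$ *cell* $y$. Let entry $j$ have value $n(Y_j-1)+j$, where the labels $Y_j\in\{1,\dots,M\}$ are independent with a common law. These values are distinct and are eventually at most $U$.

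Let $b_i$ be the number of the $M$ cells contained in $(-\infty,s_i]$. When the labels have the uniform law $\nu_0$, some value $b^M$ of the vector $(b_i)$ has probability at least $(M+1)^{-k}$ for infinitely many terms of the sequence. Put $a_i^M=(b_i^M-b_{i-1}^M)/M$. Let $A$ be the limit of these distributions along a subsequence of $M\to\infty$. By (4), some $i$ has $I_i(a_i)\le E^*$. Let $J$ be the set of cells $b_{i-1}^M+1,\dots,b_i^M$.

We now choose another label law $\nu$.

- If $a_i\notin[l_i,u_i]$, take $\nu=\nu_0$ and $q=a_i$.
- Otherwise $0<a_i<1$. Choose $q\in(0,1)\setminus[l_i,u_i]$ with $D(a_i\|q)<E^*+\gamma$. Let $\nu$ spread mass $q$ evenly over $J$ and mass $1-q$ evenly over the other cells.

In both cases, for large $M$ in the subsequence, $D(\nu_0\|\nu)<E^*+\gamma$, every cell has $\nu$-mass $O(1/M)$, and $\nu(J)$ is arbitrarily close to $q$.

Fix such a large $M$, and consider the terms of the sequence associated with $b^M$. On the event $\{b=b^M\}$, bin $i$ differs from $J$ only within two cells. Under $\nu$, the unread labels remain independent with law $\nu$ given the reads, and $t/n\to0$. By the law of large numbers, on this event $q_i\notin[l_i,u_i]$ with conditional probability tending to one.

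Under $\nu_0$, the log-likelihood ratio of $\nu_0$ to $\nu$ for the labels read is at most $t(E^*+2\gamma)$ with probability tending to one. Therefore

$$\Pr\nolimits_\nu(b=b^M)\ge\big((M+1)^{-k}-o(1)\big)e^{-t(E^*+2\gamma)},$$

which contradicts the assumed error probability. □

**The sample size.** We now let $n$, $k$ and $P$ vary freely. Write $p_{(1)}\le\dots\le p_{(k)}$ and $p_{[1]}\ge\dots\ge p_{[k]}$ for the sorted heights. Let $L_j=\log(j/\delta)$, and define

$$\Lambda=\max_j\frac{1-p_{(j)}}{p_{(j)}}L_j,\qquad \Gamma=\Big(\sum_{j=1}^k\sqrt{p_{[j]}(1-p_{[j]})L_j}\Big)^2,$$

$$\tau=\max\Big\{\frac{8\Lambda}{(\alpha+\beta)^2},\ \frac{2\Gamma}{\min(\alpha,\beta)^2}\Big\},\qquad T=\Big(\frac1n+\frac1\tau\Big)^{-1}.\tag{5}$$

**THEOREM 3.2.** *There are absolute constants $\xi_0,C>0$ with the following property. Suppose that every $np_i$ is an integer at least $2$, that $\alpha,\beta>0$, and that*

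$$\xi:=\max(\alpha,\beta)+\frac1{\sqrt{\log(1/\delta)}}\le\xi_0.$$

*Then the optimal sample size for $(\alpha,\beta)$-approximation satisfies*

$$(1-C\xi)T\le t^*\le(1+C\xi)T.$$

*The upper bound is achieved by an explicit quota rule or by reading all the data.*

**COROLLARY 3.1.** *Under the same assumptions, for $\epsilon$-approximation,*

$$t^*=(1+O(\xi))\Big(\frac1n+\frac{\epsilon^2}{2\Lambda}\Big)^{-1}.$$

PROOF. Since $p_i+p_j\le1$ for $i\ne j$, the numbers $p_i(1-p_i)$ are ordered in the same way as the $p_i$. By the rearrangement inequality,

$$\sqrt\Gamma\le\sum_j\sqrt{p_{(j)}(1-p_{(j)})L_j}\le\sum_jp_{(j)}\sqrt\Lambda=\sqrt\Lambda.$$

Thus $\tau=2\Lambda/\epsilon^2$. □

**REMARK 3.1.** We have $\frac{1-\pi}{\pi}\log\frac1\delta\le\Lambda\le\frac{1-\pi}{\pi}\log\frac k\delta$. The formula for $\Lambda$ says how much of the term $\log k$ in (2) is needed for a given $P$.

**REMARK 3.2.** Bins of one item are excluded because they behave differently. Such a bin can be produced without error by cutting on both sides of a sampled value.

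**REMARK 3.3.** For any finite parameters, a nearly optimal rule can be computed. Each term in (3) depends only on the two cuts that bound its bin. Minimizing the sum is therefore a shortest-path problem with $k$ layers of $2t+2$ cut positions. By Lemma 3.2, the resulting rule has error probability at most $4p_e^*(t)$.

### 3.1 The Benefit over Proportional Quotas

The two terms of $\tau$ express different constraints. The first says that each bin's permitted interval must be wide enough for its sampling fluctuations. The second says that the safety margins of all bins together must fit into the available slack.

Suppose that overflow is the greater concern, so that $\beta\le\alpha$. The proportional rule needs order $\log(1/\delta)/(\pi\beta^2)$ samples as $\delta\to0$ for large $n$, because of overflows in a smallest bin. In (5), the factor $1/\pi$ is paired only with the looser tolerance.

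For example, let $P=(\frac12,\frac14,\dots,2^{-(k-1)},2^{-(k-1)})$. Then $\Lambda=\Theta(2^kL_1)$ and $\Gamma=\Theta(L_1)$. The order of the sample size falls from

$$\frac{2^k}{\beta^2}\log\frac1\delta\qquad\text{to}\qquad\Big(\frac{2^k}{\alpha^2}+\frac1{\beta^2}\Big)\log\frac1\delta.$$

## 4. PARTITIONING UNDER CAPACITIES

We now require only that $q_i\le c_i$ for given capacities $c_i\in(0,1)$. We assume feasibility, that is, $\sum_i\lfloor nc_i\rfloor\ge n$. With $c_{[1]}\ge\dots\ge c_{[k]}$, define

$$T_c=\min_{J:\ c_{[1]}+\dots+c_{[J]}>1}\left(\frac{\sum_{j\le J}\sqrt{c_{[j]}L_j}}{\sum_{j\le J}c_{[j]}-1}\right)^2,\tag{6}$$

where the minimum over the empty set is infinite.

**THEOREM 4.1.** *For every $\delta\le1/2$, we have $t^*\le\min(n,\lceil16T_c\rceil)$. Conversely, for every $\theta\in(0,1)$ there are $\delta_\theta,\eta_\theta>0$ such that*

$$t^*\ge\eta_\theta\min(n,T_c)$$

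*whenever $\max_ic_i\le1-\theta$ and $\delta\le\delta_\theta$.*

The upper bound uses quotas proportional to $\big(c_{[j]}-\sqrt{c_{[j]}L_j/T_c}\big)_+$. Each bin gives up a square-root safety margin, and a bin smaller than its margin stays empty.

Taking $J=k$ in (6) and applying the Cauchy–Schwarz inequality gives the following.

**COROLLARY 4.1.** *For feasible capacities $c_i=(1+\epsilon)p_i<1$ and $\delta\le1/2$,*

$$t^*\le\Big\lceil\frac{16(1+\epsilon)}{\epsilon^2}\Big(\sum_j\sqrt{p_{[j]}L_j}\Big)^2\Big\rceil\le\Big\lceil\frac{16(1+\epsilon)}{\epsilon^2}\,k\log\frac k\delta\Big\rceil.$$

For $\epsilon\ge1$, this requirement is exactly $\epsilon$-approximation, so the corollary improves (1) under its own criterion. For the geometric heights of Section 3.1 and $\epsilon<1$, it gives $O(\epsilon^{-2}\log(1/\delta))$ samples for every $k$.

## 5. NUMERICAL RESULTS

Table 1 evaluates (1) and (4) for $P=(0.01,0.33,0.33,0.33)$. In the first three rows, the optimal $a_1$ solves $D(a_1\|l_1)=D(a_1\|u_1)$. In the last row, the first bin is left empty. The other three bins share the rest equally. As $\delta\to0$ with $t/n\to0$, the ratio $E^*/E_0$ is the factor saved in sample size.

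**Table 1: Error exponents of the proportional and optimal rules.**

| $\epsilon$ | optimal $a_1$ | $E_0$ | $E^*$ | $E^*/E_0$ |
|---|---|---|---|---|
| 0.1 | 0.00997 | $4.74\cdot10^{-5}$ | $5.06\cdot10^{-5}$ | 1.07 |
| 0.5 | 0.00911 | $9.58\cdot10^{-4}$ | $1.36\cdot10^{-3}$ | 1.42 |
| 0.9 | 0.00614 | $2.62\cdot10^{-3}$ | $6.01\cdot10^{-3}$ | 2.29 |
| 1 | 0 | $3.12\cdot10^{-3}$ | $0.221$ | 71 |

## 6. CONCLUSION

We determined the optimal error exponent and the first-order sample size for arbitrary-height range partitioning. Both are attained by adjusting the positions at which the sorted sample is cut. Under capacities we determined the sample size up to a constant factor, and its leading constant remains open.

## APPENDIX

### Proof of Lemma 3.1

Let $Z_j$ be the rank of $y_j$ in the data, with $Z_{-1}=-1$, $Z_0=0$ and $Z_{t+1}=n+1$. The gap sizes are uniform over the nonnegative integer vectors with sum $n-t$, so they are exchangeable. The first $g$ gaps have total size $Z_g-g$. Hence $nq_i$ has the law of

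$$N=Z_{g_i}-g_i+m_i.\tag{7}$$

Since $Z_g-g$ is nondecreasing and $|g_i-m_i|\le1$, we have $Z_{m_i-1}<N<Z_{m_i+1}$. All four inequalities follow, because $Z_j\le nq$ if and only if $H(q)\ge j$. □

### Proof of Lemma 3.2

Fix an algorithm, which we may assume reads exactly $t$ distinct entries. Present any set of $n$ values in uniformly random order. The sequence read is then a uniform ordered sample, independent of the algorithm's coins. The law of the separators, given the set $Y$ that was read, therefore depends only on $Y$.

For a set $W=\{w_1<\dots<w_{2t+1}\}$, draw separators from the law for $Y=\{w_2,w_4,\dots,w_{2t}\}$ and put $R_i(W)=|W\cap(-\infty,s_i]|$. The vector $R(W)$ describes the rank rule that gives the first $R_i(W)$ blocks to bins $1,\dots,i$.

Fix $\gamma>0$. Color $W$ by a point nearest to the law of $R(W)$ in a finite $\gamma$-net for total variation distance. Ramsey's theorem gives a set $V$ of $2n+1$ positive integers whose $(2t+1)$-subsets all have the same color $\nu$. Take as data the elements in even positions of $V$.

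Any sample $Y$ of these data splits $V\setminus Y$ into $t+1$ nonempty stretches. Form $W^-$ by adding to $Y$ the least element of each stretch, and $W^+$ by adding the greatest. Using the same separators for both, we have $R(W^-)\ge R(W^+)$ coordinatewise. Both laws are within $\gamma$ of $\nu$, so

$$\Pr(R(W^-)\ne R(W^+))\le\sum_i\mathrm E[R_i(W^-)-R_i(W^+)]\le2\gamma k(2t+1).$$

When the two vectors agree, no separator splits a stretch, and the algorithm partitions the data according to the rank rule $R(W^-)$. Average over $Y$. The algorithm's error probability is at least that of a rank rule drawn independently from $\nu$, minus $\gamma+2\gamma k(2t+1)$. There are finitely many rank rules, so letting $\gamma\to0$ proves the first claim.

For (3), condition on the total size $b$ of the gaps in bin $i$. The other gap sizes are uniform among vectors with sum $n-t-b$. This is the law of the color counts after $n-t-b$ draws from a Pólya urn started with one ball of each color. It is therefore stochastically decreasing in $b$.

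Thus the conditional probability that no later bin overflows is nondecreasing in $b$, while the indicator that bin $i$ does not overflow is nonincreasing. Oppositely monotone functions of one random variable have nonpositive covariance. By induction,

$$1-\delta\le\Pr(q_i\le u_i\text{ for all }i)\le\prod_i\Pr(q_i\le u_i)\le\exp\Big(-\sum_i\Pr(q_i>u_i)\Big).$$

The overflow probabilities hence sum to at most $-\log(1-\delta)\le2\delta$. The same argument applies to underflows. □

### Hypergeometric Tails

With $\bar q=\lfloor nq\rfloor/n$, the variance of $H(q)$ is $\sigma^2=t\bar q(1-\bar q)\frac{n-t}{n-1}$. In particular,

$$\sigma^2\le tq,\qquad |\sigma^2-t(1-t/n)q(1-q)|\le1.\tag{8}$$

**LEMMA A.1.** *Let $W$ be $H(q)-\mathrm EH(q)$ or its negative.*

*(a) For $\ell>0$, we have $\Pr(W\ge\sigma\sqrt{2\ell}+\ell)\le e^{-\ell}$.*

*(b) If $\sigma\ge16$ and $0\le x\le\sigma^2/8$, then*

$$\Pr(W\ge x)\ge\exp\Big(-\frac12\Big(\frac x\sigma+\frac{4x^2}{\sigma^3}+7\Big)^2\Big).$$

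PROOF. A hypergeometric variable has the law of a sum of independent Bernoulli variables [15]; see also [5]. Hence $W$ has the law of such a sum after centering. Part (a) follows from Bernstein's inequality, $\Pr(W\ge x)\le\exp(-x^2/(2\sigma^2+2x/3))$.

For (b), let $\psi(s)=\log\mathrm Ee^{sW}$. For Bernoulli sums, $|\psi'''|\le\psi''$. Thus $\sigma^2e^{-s}\le\psi''(s)\le\sigma^2e^s$ for $s\ge0$.

Put $y=x+2\sigma\le\sigma^2/4$ and $z=y/\sigma$. Since $\psi'(s)\ge\sigma^2s/2$ on $[0,1/2]$, there is $s\le2z/\sigma\le1/2$ with $\psi'(s)=y$. Under the law tilted by $e^{sW}$, the variable $W$ has mean $y$ and variance at most $2\sigma^2$. By Chebyshev's inequality, it lies in $[x,y+2\sigma]$ with tilted probability at least $1/2$. Using $\psi(s)\ge\sigma^2s^2e^{-s}/2$, we obtain

$$-\log\Pr(W\ge x)\le sy-\psi(s)+2s\sigma+\log2\le\tfrac12z^2e^s+4z+\log2\le\tfrac12(ze^{s/2}+4)^2.$$

Finally, $ze^{s/2}\le z(1+s)\le z+2z^2/\sigma\le x/\sigma+4x^2/\sigma^3+3$. □

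### Proof of Theorem 3.2

Write $\epsilon=\max(\alpha,\beta)$, $h=L_1^{-1/2}$ and $\rho=t/n$, so that $\xi=\epsilon+h$. Note that

$$T\ge\tfrac12\min(n,\tau),\qquad \tau\ge\frac{2\Lambda}{\epsilon^2}\ge\frac1{\pi\epsilon^2}.\tag{9}$$

**Upper bound.** Let $\gamma=18\xi\le1$. If $(1+\gamma)T\ge n$, read all the data. Otherwise $n>\gamma\tau$, and (9) gives $T\ge\gamma\tau/2\ge1/\xi$. Take $t=\lceil(1+\gamma)T\rceil$. Then $t\le(1+19\xi)T$ and $t\le3\tau$.

*Choice of quotas.* If bin $i$ is $j$-th in increasing order of height, set

$$\ell_i=L_{\min(j,k+1-j)},\qquad w_i=\sqrt{2p_i(1-p_i)\ell_i/\tau}.$$

The two terms of $\tau$ give, respectively, $2w_i\le(\alpha+\beta)p_i$ and $\sum_iw_i\le\min(\alpha,\beta)$. Hence the intervals

$$[(1-\alpha)p_i+w_i,\ (1+\beta)p_i-w_i]$$

are nonempty. Their left ends sum to at most one and their right ends to at least one. Interpolating between the ends gives a distribution $A$ with each $a_i$ in its interval. The quota rule $A$ succeeds if $|q_i-a_i|\le w_i$ for all $i$.

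We claim that

$$\max(w_i,|a_i-p_i|)\le\epsilon\min(p_i,1-p_i)\le2\epsilon p_i(1-p_i).\tag{10}$$

The bounds by $\epsilon p_i$ are immediate. Summing over the other bins gives $|a_i-p_i|\le\epsilon(1-p_i)$. If $p_i>1/2$, then $\ell_i=L_1\le\Lambda\pi/(1-\pi)\le\Lambda(1-p_i)/p_i$, and so $w_i\le\epsilon(1-p_i)$. This proves (10), which also implies $\ell_i\le\epsilon\tau w_i$.

*Probability of error.* Let $q=a_i\pm w_i$ and $\ell=(1+h)\ell_i$. By (8) and (10), the variance of $H(q)$ satisfies

$$\sigma^2\le(1+4\epsilon)t(1-\rho)p_i(1-p_i)+1.$$

Also, $(1-\rho)\tau=t-\tau(t/T-1)\le t-\gamma\tau$. Since $h\le1/3$ and $\ell_i\ge9$, we have $\sqrt{2\ell}+\ell+3\le3\ell_i$. Therefore

$$\begin{aligned}
\sigma\sqrt{2\ell}+\ell+3&\le w_i\sqrt{(1+h)(1+4\epsilon)\,t(t-\gamma\tau)}+3\ell_i\\
&\le w_i\big[(1+2\xi)(t-\gamma\tau/2)+3\xi\tau\big]\\
&\le tw_i.
\end{aligned}$$

By Lemma 3.1 and $|m_i-ta_i|<2$, each of $\Pr(q_i>a_i+w_i)$ and $\Pr(q_i<a_i-w_i)$ is bounded by a tail $\Pr(W\ge tw_i-3)$ of the corresponding $H(q)$. Lemma A.1(a) bounds this tail by $e^{-\ell}$. Each $L_j$ is used for at most two bins, so

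$$p_e\le4\sum_{j\ge1}(\delta/j)^{1+h}\le4\delta e^{-1/h}(1+1/h)\le\delta.$$

**Lower bound.** Let $K$ be a large absolute constant, and take $\xi_0\le1/(4K)$. Suppose that $t^*\le(1-K\xi)T$, and put $t=\lfloor(1-K\xi)T\rfloor$. By Lemma 3.2, some rank rule with $t$ samples has error probability at most $\delta$. Note that $1-\rho\ge K\xi$. The constants below do not depend on $K$.

*Case 1: $\epsilon n\pi<1$.* A smallest bin must contain exactly $n\pi$ items. Every bin must contain more than one item, so every bin has a gap. Choose one gap inside the smallest bin and one outside it, and condition on all other gap sizes. The two chosen sizes have a fixed sum $s$, and the first is uniform on $\{0,\dots,s\}$. At most one of its values gives the right bin size. A given gap is nonempty with probability $1-\rho$, so

$$p_e\ge\tfrac12\Pr(s\ge1)\ge\tfrac12(1-\rho)\ge h>\delta,$$

a contradiction.

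*Case 2: $\epsilon n\pi\ge1$.* By (9), $\epsilon\pi T\ge1/2$. Hence $t\ge T/2$ and $\epsilon\pi t\ge1/4$. Put

$$\kappa=\frac{\epsilon}{1-\rho}\le\frac1K,\qquad v_i=t(1-\rho)p_i(1-p_i)\ge\frac1{8\kappa}.$$

Since the $q_i$ sum to one, success is equivalent to $q_i\in[l_i,u_i]$ for all $i$, where now

$$l_i=p_i-\min(\alpha p_i,\beta(1-p_i)),\qquad u_i=p_i+\min(\beta p_i,\alpha(1-p_i)).$$

Both ends are within $2\epsilon p_i(1-p_i)$ of $p_i$. By (8), the variances of $H(l_i)$ and $H(u_i)$ are within $10\kappa v_i$ of $v_i$. Define the margin of bin $i$ and its normalized value by

$$x_i=\min(tu_i-m_i,\ m_i-tl_i)\le2\kappa v_i,\qquad z_i=(x_i)_+/\sqrt{v_i}.$$

Apply Lemma 3.1 at the end that attains this minimum. It gives

$$\Pr(q_i\notin[l_i,u_i])\ge\Pr(W\ge(x_i)_++2),$$

with $W$ as in Lemma A.1. Since $(x_i)_++2\le18\kappa v_i$, part (b) of that lemma applies for large $K$. It yields

$$\Pr(q_i\notin[l_i,u_i])\ge\exp\big(-\tfrac12((1+C_1\kappa)z_i+8)^2\big).$$

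By (3), the $j$-th smallest $z_i$ satisfies $(1+C_1\kappa)z_{(j)}+8\ge\sqrt{2\log(j/(4\delta))}$. Consequently,

$$z_{(j)}\ge(1-\zeta)\sqrt{2L_j},\qquad\text{where }\zeta=C_2(\kappa+h)<1.\tag{11}$$

In particular, every $x_i$ is positive.

We use (11) twice. First, among the $j$ smallest bins there is one with $z_i\ge z_{(j)}$. For that bin, $z_i\sqrt{v_i}=x_i\le t(\alpha+\beta)p_i/2$. Maximizing over $j$ gives

$$\frac t{1-\rho}\ge(1-\zeta)^2\frac{8\Lambda}{(\alpha+\beta)^2}.$$

Second, $\sum_im_i=t$ implies $\sum_ix_i\le t\min(\alpha,\beta)$. The $v_i$ are ordered in the same way as the $p_i$, so the rearrangement inequality and (11) give

$$t\min(\alpha,\beta)\ge\sum_iz_i\sqrt{v_i}\ge(1-\zeta)\sqrt{2t(1-\rho)\Gamma}.$$

Together, these show that

$$t\ge(1-\zeta)^2(1-\rho)\tau\ge(1-t/n-2C_2\xi)\tau.$$

This rearranges to $t\ge(1-2C_2\xi)T$, a contradiction once $K>2C_2$. □

### Proof of Theorem 4.1

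**Upper bound.** We may assume that $t=\lceil16T_c\rceil<n$. For the bin with the $j$-th largest capacity, put

$$w_j=\sqrt{c_{[j]}L_j/T_c},\qquad b_j=(c_{[j]}-w_j)_+.$$

Summing up to the minimizer in (6) shows that $\sum_jb_j\ge1$. Give this bin the quota $b_j/\sum_rb_r\le b_j$.

If $b_j=0$, the bin is empty. Otherwise $c_{[j]}>L_j/T_c$, so $tw_j\ge16L_j$. We also have $tw_j\ge4\sqrt{tc_{[j]}L_j}$. Averaging these inequalities gives

$$tw_j\ge2\sqrt{tc_{[j]}L_j}+2L_j+3.$$

By Lemma 3.1, the overflow probability is at most the probability that $H(c_{[j]})$ falls at least $tw_j-3$ below its mean. By (8) and Lemma A.1(a) with $\ell=2L_j$, this is at most $(\delta/j)^2$. The sum over $j$ is less than $2\delta^2\le\delta$.

**Lower bound.** Let $t=t^*$, and take an optimal rank rule. We may assume that $t\le\theta n/4$. Also $t\ge1$, since a rank rule with no samples puts all the data in one bin. Throughout, $\delta$ is sufficiently small in terms of $\theta$.

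Let $\mathcal I=\{i:g_i\ge1\}$. For $i\in\mathcal I$, define $\ell_i$ by $e^{-\ell_i}=\Pr(q_i>c_i)$, so that $\ell_i\ge L_1$. Put $r=\lfloor nc_i\rfloor+1$, and note that $(r+t)/n\le1-\theta/2$. Let $H=H(r/n)$, with mean $\mu\in[tc_i,tc_i+1]$ and variance $\sigma^2$.

In (7) we have $N\ge Z_{g_i}-1$, and so

$$e^{-\ell_i}\ge\Pr(H\le g_i-1).\tag{12}$$

In particular,

$$e^{-\ell_i}\ge\Pr(H=0)\ge\Big(1-\frac r{n-t}\Big)^t\ge\exp\Big(-\frac{tr}{n-t-r}\Big)\ge e^{-2\mu/\theta}.$$

It follows that

$$\sigma^2\ge\mu(1-r/n)(1-t/n)\ge\theta\mu/2\ge\theta^2\ell_i/4.$$

Take $x=\theta\sigma\sqrt{\ell_i}/16\le\sigma^2/8$. For small $\delta$, we have $\sigma\ge16$ and $x\ge4$, and Lemma A.1(b) gives

$$\Pr(H\le\mu-x)\ge\exp\big(-\tfrac12(\tfrac3{32}\sqrt{\ell_i}+7)^2\big)>e^{-\ell_i}.$$

Comparison with (12) shows that $g_i-1<\mu-x$. Hence

$$g_i\le tc_i-x/2\le tc_i-\eta\sqrt{tc_i\ell_i},\qquad\text{where }\eta=\frac{\theta^{3/2}}{32\sqrt2}.\tag{13}$$

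By (3), the $j$-th smallest $\ell_i$ with $i\in\mathcal I$ is at least $\log(j/(4\delta))\ge L_j/2$. List $\mathcal I$ as $i_1,i_2,\dots$ in decreasing order of capacity, and put $\lambda=\eta/\sqrt{2t}$. Summing (13), using $\sum_ig_i=t+1$ and applying the rearrangement inequality, we obtain

$$1\le\sum_{j\le|\mathcal I|}\Big(c_{i_j}-\lambda\sqrt{c_{i_j}L_j}\Big)\le\sum_{j\le k}\Big(c_{[j]}-\lambda\sqrt{c_{[j]}L_j}\Big)_+.$$

The last step uses the fact that $(c-\lambda\sqrt{cL})_+$ is nondecreasing in $c$. Since $c_{[j]}/L_j$ is decreasing, the positive terms are those with $j\le J$ for some $J\ge1$. Thus

$$\sum_{j\le J}c_{[j]}-1\ge\lambda\sum_{j\le J}\sqrt{c_{[j]}L_j}>0.$$

By (6), $T_c\le\lambda^{-2}$, that is, $t\ge\eta^2T_c/2$. □
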